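\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\MM}{\mathbb M}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\Lq}{L^{\mathrm q}}
\newcommand{\Lu}{L^{\mathrm u}}
\newcommand{\tU}{\widetilde U}
\newcommand{\tW}{\widetilde W}

\begin{document}
\title{The price of premiss-by-premiss voting\\ in the discursive dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
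\maketitle

\begin{abstract}
We determine how much an optimal decision rule can gain over voting on each premiss separately with well-chosen quotas. The loss of a rule is a weighted sum of its worst-case probabilities of a false positive and a false negative. Voters are equally competent, and all votes are independent given the state of nature. For a conjunction of $s$ premisses, no rule has a loss below $1-(1-1/s)^s>1-1/e$ times that of the best quota rule. This is sharp for every $s$ when competence may depend on the premiss and on its truth value. If the premisses are equally difficult, the largest possible gain over a common quota, among all conjunctions, is an explicit constant $22.1\ldots\%$. For doctrines that require $k$ out of $s$ premisses, quota rules are within a factor $6$ of optimal, and for equally difficult premisses we give a variational formula for the sharp constant.
\end{abstract}

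{\small\textbf{Keywords}: Discursive dilemma, judgment aggregation, truth tracking, quota rules, lower bounds.}

\section{Introduction}
\subsection{Statement of the problem}

A committee has to decide on a conclusion $C$ that holds exactly when several premisses all hold. It may settle each premiss by a separate vote and then deduce the conclusion. The verdict then comes with its reasons, but some information is lost, since a premiss that barely passes counts as much as one that everybody accepts.

Alabert, Farr\'e and Montes \cite{AFM} look instead for the rule that minimises a weighted sum of the probabilities of a false positive (with weight $w$) and a false negative (with weight $1-w$), without any prior on the states of nature. They solve this problem for two premisses and $n$ independent voters of competence $\theta$. If $V_1,V_2$ are the numbers of votes for the two premisses and $\eta=\theta/(1-\theta)$, their optimal rule decides $C$ when
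\begin{equation}\label{eq:AFM}
\eta^{\,n-2V_1}+\eta^{\,n-2V_2}<\frac{2(1-w)}{w}\ .
\end{equation}
Strong support for one premiss can thus make up for weak support for the other. They show that simple majority on each premiss is optimal only in a certain region of the parameters. They propose extending the approach to more premisses, and to competences that vary with the premiss and the state of nature. They also point out that an optimal rule need not respect classical axioms such as systematicity.

We ask how far this approach can lower the loss. The natural benchmark is the best \emph{quota rule}, which accepts each premiss when it reaches a prescribed number of votes and then applies the doctrine. One might expect its disadvantage to grow with the number of premisses, because information is discarded on each of them. We show that the disadvantage is bounded by an absolute constant, and in most cases we find the best one.

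Table \ref{tab:results} collects the results. They hold for every committee size, weight and level of competence, provided that the voters are equally competent and the votes are independent given the state of nature. The lower bounds apply to all rules, even randomised or non-anonymous ones. The matching examples use deterministic, anonymous and monotone rules.

\begin{table}[h]\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l|c}
Doctrine & Premisses & Quotas & Lower bound & Sharp\\ \hline
conjunction of $s$ & arbitrary & one per premiss & $1-(1-1/s)^s$ & yes\\
conjunction of two & equally difficult & common & $2\sqrt2-2=0.828\ldots$ & yes\\
all conjunctions & equally difficult & common & $1-\delta_\wedge=0.778\ldots$ & yes\\
all $k$-out-of-$s$ & equally difficult & common & $1-\delta_*>0.61$ & yes\\
all $k$-out-of-$s$ & arbitrary & one per premiss & $1/6$ & not claimed
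\end{tabular}
\caption{Lower bounds for the loss of any rule divided by that of the best quota rule. The constants $\delta_\wedge$ and $\delta_*$ are defined in (\ref{eq:deltas}). The examples for the first two rows use competences that depend on the truth value. Those for the next two rows use a single competence $\theta$, as in \cite{AFM}.}\label{tab:results}
\end{table}

In particular, rule (\ref{eq:AFM}) never saves more than $17.2\%$ of the loss of the best common quota, and no extension of it to longer conjunctions can save $22.2\%$.

\subsection{Related literature}

\textbf{Doctrinal paradox and truth-tracking.}
The conflict between voting on the premisses and voting on the conclusion was studied by Kornhauser and Sager \cite{KS} and by List and Pettit \cite{LP}. List \cite{List} and Bovens and Rabinowicz \cite{BR} compare the two procedures by their probability of reaching the truth. The loss function used here is due to Alabert and Farr\'e \cite{AF}. The closest result to ours is \cite[Theorem 4.9]{AFM}, which states exactly when simple majority on two premisses minimises that loss. It does not measure the gap elsewhere.

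\textbf{Quota rules.}
Dietrich and List \cite{DL} show that quota rules are essentially the anonymous and monotone procedures that treat each proposition independently. With a common quota, the premisses are also treated systematically. Our constants can therefore be read as the price of these axioms on the premisses. In a Bayesian model with strategic voters, Bozbay, Dietrich and Peters \cite{BDP} find that quota rules use the voters' information efficiently in some cases but not in all. De Clippel and Eliaz \cite{dCE} compare premiss-based and outcome-based voting in a related model. We know of no earlier bound on the ratio of the losses that is uniform in the parameters.

\textbf{Hypothesis testing.}
Testing a conjunction amounts to detecting one anomalous coordinate among $s$, and a quota rule is then a test based on the most extreme coordinate. Addario-Berry et al.~\cite{ABDL}, Arias-Castro et al.~\cite{ACP} and Li and Fithian \cite{LF} compare such tests with optimal ones through the signal strength needed for detection. We compare the losses themselves, in each finite instance.

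\textbf{Techniques.}
The proof of Lemma \ref{lem:greedy} is modelled on the continuous greedy method of Calinescu et al.~\cite{CCPV}. The constant $1-(1-1/s)^s$ is familiar from that area and from the correlation gap of Agrawal et al.~\cite{ADSY}. We also use Blackwell's comparison of experiments \cite{Bl}, in the form, standard in coding theory, of simulating a noisy observation from an erasure channel. Two further tools are the maximum entropy sampling of Chen, Dempster and Liu \cite{CDL} and a variability comparison of Whitt \cite{Wh}.

\subsection{Organisation of the paper}

Section \ref{sec:rules} defines the classes of rules. Section \ref{sec:model} presents the model, the loss function and an auxiliary experiment. Section \ref{sec:main} proves the lower bounds and constructs the matching examples. The constants are evaluated in Section \ref{sec:comp}, and Section \ref{sec:concl} discusses the hypotheses and what remains open. Some routine verifications are collected in an appendix.

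\section{The classes of decision rules}\label{sec:rules}

There are $s\ge2$ premisses $P_1,\dots,P_s$. A \emph{state of nature} is the set $S\subseteq[s]=\{1,\dots,s\}$ of the true ones. The \emph{$k$-out-of-$s$ doctrine}, with $1\le k\le s$, declares that $C$ holds if and only if $|S|\ge k$. The conjunction is the case $k=s$. Throughout we write
\[
a:=k\ ,\qquad b:=s-k+1\ ,
\]
so that $a$ true premisses establish $C$, and $b$ false premisses refute it.

Each of $n$ voters votes for or against each premiss. The array of all votes is the \emph{profile}. The number of votes for $P_j$ is $V_j$, and $V=(V_1,\dots,V_s)$.

\begin{definition}
A \emph{decision rule} $r$ assigns to each profile a probability of deciding $C$. It is \emph{monotone} if it is a non-decreasing function of $V$ with values in $\{0,1\}$. It is \emph{admissible} if it is monotone and invariant under permutations of the premisses.
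\end{definition}

For $s=2$, our admissible rules are also admissible in the sense of \cite[Definition 2.1]{AFM}.

\begin{definition}
The \emph{quota rule} with quotas $c_1,\dots,c_s\in\{0,\dots,n+1\}$ accepts $P_j$ when $V_j\ge c_j$, and decides $C$ when at least $k$ premisses are accepted. It is \emph{uniform} if the quotas are all equal.
\end{definition}

Quota rules are monotone, and uniform ones are admissible. The classical premiss-based rule has the uniform quota $(n+1)/2$, for odd $n$. The uniform quotas $0$ and $n+1$ give the two constant rules. They have to be allowed, because the optimal rule is constant for extreme weights.

\section{Probabilistic model and loss function}\label{sec:model}
\subsection{Probabilistic model}

We always assume the first two of the following hypotheses. The other two are used only where stated.
\begin{description}
\item[(H1)] \emph{Independence between premisses}: In each state of nature, the vectors of votes on the different premisses are independent. The law of the votes on $P_j$ depends only on the truth value of $P_j$.
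\item[(H2)] \emph{Independent and equally competent voters}: The votes on $P_j$ are independent. Each is correct with probability $\theta_j^+$ if $P_j$ is true and $\theta_j^-$ if it is false, where $0<\theta_j^\pm<1$ and $\theta_j^++\theta_j^->1$.
\item[(H3)] \emph{Equally difficult premisses}: $\theta_j^+=\theta^+$ and $\theta_j^-=\theta^-$ for all $j$.
\item[(H4)] \emph{Single competence}: $\theta_j^+=\theta_j^-=\theta$ for all $j$.
\end{description}
The model of \cite{AFM} is (H1)--(H4) with $k=s=2$ and $n$ odd.

Let $p_j$ and $q_j$ be the laws of $V_j$ when $P_j$ is true and false, respectively. They are binomial, and
\begin{equation}\label{eq:mlr}
p_j(v)>0\ ,\quad q_j(v)>0\ ,\quad\text{and}\quad q_j(v)/p_j(v)\ \text{ is non-increasing in } v\ .
\end{equation}
Consequently the tails
\[
A_j(c):=\sum_{v\ge c}p_j(v)\ ,\qquad B_j(c):=\sum_{v\ge c}q_j(v)
\]
satisfy $B_j(c)\le A_j(c)$. Under (H3) we omit the index $j$.

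The law of the profile given $V$ does not depend on the state. Replacing a rule by its conditional mean given $V$, we may therefore regard every rule as a function of $V$ with values in $[0,1]$.

\subsection{Loss function}

Let $\EE_S$ denote expectation in state $S$. The probabilities of a false positive and a false negative are taken in the least favourable states:
\[
\FP(r):=\max_{|S|<k}\EE_S[r]\ ,\qquad \FN(r):=\max_{|S|\ge k}\EE_S[1-r]\ .
\]
Given $0<w<1$, the loss of $r$ is
\[
L_w(r):=w\,\FP(r)+(1-w)\,\FN(r)\ .
\]
This extends the criterion of \cite{AF,AFM}. We write $L^*$, $\Lq$ and $\Lu$ for the minimum loss over all rules, over quota rules, and over uniform quota rules. All profiles have positive probability and the constant rules are uniform quota rules, so
\begin{equation}\label{eq:trivial}
0<L^*\le\Lq\le\Lu\le\min\{w,1-w\}\ .
\end{equation}

The next observation is the analogue of \cite[Proposition 3.2]{AFM}.

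\begin{proposition}\label{pr:worst}
For a monotone rule, $\FP$ is attained at a state with $|S|=k-1$, and $\FN$ at a state with $|S|=k$.
\end{proposition}
\begin{proof}
Since $B_j\le A_j$, making $P_j$ true increases $V_j$ stochastically, and it does not affect the other counts. Hence $\EE_S[r]$ is non-decreasing in $S$.
\end{proof}

\begin{example}
The quotas must be tuned, since simple majority can be worse than optimal by an arbitrary factor. Take $n=3$, $w=\frac12$, a single competence $1-\varepsilon$, and $k=s=\lceil\varepsilon^{-2}\rceil$. As $\varepsilon\to0$, the uniform quota $2$ has $\FN\to1-e^{-3}$. The uniform quota $1$ has $\FN\le s\varepsilon^3\to0$ and $\FP\le3\varepsilon\to0$.
\qed
\end{example}

\subsection{An auxiliary experiment}

Imagine that the committee is replaced by a \emph{witness} who never lies but may stay silent. Independently for each $j$, the witness is silent on $P_j$ with probability $\alpha_j$ if it is true and $\beta_j$ if it is false, and otherwise states its truth value. The list $\omega$ of the $s$ answers is the \emph{testimony}. Put
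\[
U:=a-\#\{\text{premisses stated true}\}\ ,\qquad W:=b-\#\{\text{premisses stated false}\}\ .
\]
The number of silences is $U+W-1$. If $|S|=k$, then $U\ge0$ and $W\ge1$. If $|S|=k-1$, then $U\ge1$ and $W\ge0$.

Given probability laws $\pi_1$ on the states of size $k$ and $\pi_0$ on the states of size $k-1$, let $\MM_1$ and $\MM_0$ be the resulting laws of the testimony.

\begin{lemma}\label{lem:witness}
Suppose that $\alpha_j,\beta_j\in(0,1]$ and $\sum_v\min\{p_j(v)/\alpha_j,\ q_j(v)/\beta_j\}\ge1$ for all $j$. Then, for any $\pi_1$ and $\pi_0$,
\begin{equation}\label{eq:bayes}
L^*\ge\sum_\omega\min\big\{(1-w)\MM_1(\omega),\ w\MM_0(\omega)\big\}\ .
\end{equation}
\end{lemma}
\begin{proof}
Normalising the minimum in the hypothesis gives a probability law $\mu_j$ with $\alpha_j\mu_j\le p_j$ and $\beta_j\mu_j\le q_j$. Hence there are probability laws $p_j'$ and $q_j'$ such that
\[
p_j=\alpha_j\mu_j+(1-\alpha_j)p_j'\ ,\qquad q_j=\beta_j\mu_j+(1-\beta_j)q_j'\ .
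\]
Draw $V_j$ from $\mu_j$, $p_j'$ or $q_j'$ according to whether the witness is silent on $P_j$, affirms it or denies it. In every state, the vector $V$ so obtained has the same law as the committee's. A rule $r$ applied to it decides $C$ with a probability $\varphi(\omega)$ that depends only on the testimony. A maximum is at least an average, so
\[
L_w(r)\ge\sum_\omega\big[(1-w)\MM_1(\omega)(1-\varphi(\omega))+w\MM_0(\omega)\varphi(\omega)\big]\ ,
\]
and (\ref{eq:bayes}) follows.
\end{proof}

\section{Main results}\label{sec:main}
\subsection{Conjunctive doctrines}

\begin{theorem}\label{thm:conj}
Assume (H1)--(H2) and $k=s$. For every committee size, weight and choice of competences,
\[
L^*\ge\Big(1-\big(1-\tfrac1s\big)^s\Big)\Lq>\Big(1-\frac1e\Big)\Lq\ .
\]
\end{theorem}

The theorem follows from two lemmas. The first bounds every rule in terms of a prior on which premiss is the false one. The second constructs the prior, by adding mass where a suitable quota rule is weakest.

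Put $m=w/(1-w)$ and define the \emph{score} $g(r):=\EE_{[s]}[r]-m\,\FP(r)$, so that $L_w(r)=(1-w)(1-g(r))$. By Proposition \ref{pr:worst}, the score of a quota rule is
\begin{equation}\label{eq:score}
\min_j\ \big(A_j(c_j)-mB_j(c_j)\big)\prod_{i\ne j}A_i(c_i)\ .
\end{equation}
Let $G$ be the largest score of a quota rule. The rule $r\equiv0$ shows that $G\ge0$. For $t\ge0$, define
\[
h_j(t):=\sum_v\big(p_j(v)-t\,m\,q_j(v)\big)^+=\max_c\big(A_j(c)-t\,mB_j(c)\big)\ ,
\]
where the equality comes from (\ref{eq:mlr}). Finally, let $H(x):=\prod_jh_j(x_j)$.

\begin{lemma}\label{lem:prior}
For every rule $r$ and every probability vector $x=(x_1,\dots,x_s)$, we have $g(r)\le H(x)$.
\end{lemma}
\begin{proof}
We have $\FP(r)\ge\sum_jx_j\EE_{[s]\setminus\{j\}}[r]$. With $Z_j:=x_j\,m\,q_j(V_j)/p_j(V_j)\ge0$, this gives
\[
g(r)\le\EE_{[s]}\Big[r\cdot\Big(1-\sum_jZ_j\Big)\Big]\le\EE_{[s]}\Big[\Big(1-\sum_jZ_j\Big)^+\Big]\le\EE_{[s]}\Big[\prod_j(1-Z_j)^+\Big]\ .
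\]
By independence, the last expression equals $H(x)$.
\end{proof}

\begin{lemma}\label{lem:greedy}
There is a probability vector $x$ such that
\begin{equation}\label{eq:inv}
H(x)-G\le(1-G)\prod_j(1-x_j)\ .
\end{equation}
\end{lemma}
\begin{proof}
Let $K$ be the set of vectors $x\ge0$ with $\sum_jx_j\le1$ that satisfy (\ref{eq:inv}). It is compact, and it contains $0$ because $H(0)=1$. Choose $x\in K$ with the largest sum of coordinates, and suppose that this sum is less than $1$.

Each $h_i$ is a maximum of finitely many affine functions. Hence there is a quota $c_i$ such that $h_i(t)=A_i(c_i)-t\,mB_i(c_i)$ on some interval $[x_i,x_i+\varepsilon]$. Let $j$ attain the minimum in (\ref{eq:score}) for these quotas, and consider the affine function
\[
\phi(t):=\big(A_j(c_j)-t\,mB_j(c_j)\big)\prod_{i\ne j}h_i(x_i)\ .
\]
We claim that $\phi(1)\le G$. If $A_j(c_j)\le mB_j(c_j)$, then $\phi(1)\le0\le G$. Otherwise the inequalities $0\le h_i(x_i)\le A_i(c_i)$ show that $\phi(1)$ is at most the score (\ref{eq:score}), which is at most $G$.

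Since $\phi$ is affine and $\phi(x_j)=H(x)$, for $x_j\le t\le1$ we get
\[
\phi(t)-G\le\frac{1-t}{1-x_j}\big(H(x)-G\big)\le(1-G)(1-t)\prod_{i\ne j}(1-x_i)\ .
\]
For $t$ slightly larger than $x_j$, $\phi(t)$ is the value of $H$ at the vector obtained from $x$ by changing $x_j$ to $t$. That vector therefore belongs to $K$, contrary to the choice of $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conj}]
Take $x$ from Lemma \ref{lem:greedy}. By the inequality of the arithmetic and geometric means, $\prod_j(1-x_j)\le(1-\frac1s)^s$. Hence every rule satisfies
\[
1-g(r)\ge1-H(x)\ge(1-G)\big(1-(1-\tfrac1s)^s\big)\ .
\]
It remains to multiply by $1-w$.
\end{proof}

The constant cannot be improved. In the following construction, a premiss that misses the majority by one vote is rescued when the support for the last premiss is large enough.

\begin{theorem}\label{thm:conjsharp}
Fix $s\ge2$, $k=s$ and $0<w<1$. For large odd $n$ there are competences $\theta_j^\pm>\frac12$ and a monotone rule $r_n$ such that
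\[
L_w(r_n)/\Lq\longrightarrow1-\big(1-\tfrac1s\big)^s\qquad\text{as }n\to\infty\ .
\]
\end{theorem}
\begin{proof}
Let $\kappa=1-\frac1s$. Put $\beta_j=\kappa^{j-1}$ for $j\le s$, $\alpha_j=\kappa^{j-1}/s$ for $j<s$, and $\alpha_s=\kappa^{s-1}$. Then
\begin{equation}\label{eq:equalise}
\sum_{i<j}\alpha_i+\beta_j=1\quad(1\le j\le s)\ ,\qquad\sum_{i\le s}\alpha_i=1\ .
\end{equation}

\emph{The competences.} Write $n=2\nu+1$, $\theta=1-n^{-1/2}$ and $f(t)=\binom n\nu t^\nu(1-t)^{\nu+1}$. Let $\varepsilon=f(\theta)$, which tends to $0$. We have $f(1-\theta)\ge\varepsilon$ and $f(0)=f(1)=0$. By continuity, we can choose $\theta_j^\pm\in[\theta,1)$ with
\[
p_j(\nu)=f(\theta_j^+)=w\alpha_j\varepsilon\ ,\qquad q_j(\nu)=f(1-\theta_j^-)=(1-w)\beta_j\varepsilon\ .
\]
The ratios $p_j(v-1)/p_j(v)$ for $v\le\nu$, and $q_j(v+1)/q_j(v)$ for $v\ge\nu$, are at most $(1-\theta)/\theta\to0$. Therefore
\begin{equation}\label{eq:tails}
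\sum_{v<\nu}p_j(v)=o(\varepsilon)\ ,\qquad\sum_{v>\nu}q_j(v)=o(\varepsilon)\ .
\end{equation}
We measure losses in the unit $u:=w(1-w)\varepsilon$.

\emph{Quota rules.} We show that $\Lq\ge u(1-o(1))$. It is enough to consider a quota rule with loss at most $u$. Such a rule has $\FN\le\varepsilon$, that is, $\prod_iA_i(c_i)\ge1-\varepsilon$. Let $j$ be the first index with $c_j\le\nu$. Then
\begin{align*}
\FN&\ge1-\prod_{i<j}\big(1-p_i(\nu)\big)=w\varepsilon\Big(\sum_{i<j}\alpha_i-o(1)\Big)\ ,\\
\FP&\ge q_j(\nu)\prod_{i\ne j}A_i(c_i)\ge(1-w)\beta_j\varepsilon(1-\varepsilon)\ .
\end{align*}
If there is no such index, the first estimate holds with the sum over all $i\le s$. In both cases (\ref{eq:equalise}) gives the claim.

\emph{A better rule.} From
\[
w\alpha_s=\frac{f(\theta_s^+)}{f(\theta)}\le\Big(\frac{1-\theta_s^+}{\theta(1-\theta)}\Big)^{\nu+1}
\]
we get $1-\theta_s^+\ge(1-o(1))n^{-1/2}$. Thus the variance of the binomial law $p_s$ tends to infinity. By the central limit theorem there are integers $d_j$, depending on $n$, with $A_s(d_j)\to\kappa^{s-j}$ for $j<s$. Let $r_n$ decide $C$ if and only if $V_s\ge\nu$ and, for every $j<s$,
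\[
V_j>\nu\qquad\text{or}\qquad\big(V_j=\nu\ \text{ and }\ V_s\ge d_j\big)\ .
\]
This rule is monotone. If $P_s$ is false, it decides $C$ with probability at most $B_s(\nu)$. If $P_s$ is true and some $P_j$ is false, it does so with probability at most $B_j(\nu+1)+q_j(\nu)A_s(d_j)$. By (\ref{eq:tails}), both bounds equal $(1-w)\varepsilon(\kappa^{s-1}+o(1))$. Moreover,
\[
\FN(r_n)\le o(\varepsilon)+\sum_{j<s}p_j(\nu)\big(1-A_s(d_j)\big)=w\varepsilon\Big(\sum_{j<s}\frac{\kappa^{j-1}-\kappa^{s-1}}{s}+o(1)\Big)\ ,
\]
and the last sum is $1-\kappa^{s-1}-\kappa^s$. Hence $L_w(r_n)\le u(1-\kappa^s+o(1))$. This bounds the upper limit of $L_w(r_n)/\Lq$, and Theorem \ref{thm:conj} bounds the lower limit.
\end{proof}

\subsection{Equally difficult premisses}

Under (H3) a single quota suffices, and all $k$-out-of-$s$ doctrines can be treated together. For independent positive random variables $X$ and $Y$, define
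\[
D(X,Y):=\frac12\,\EE\Big|\frac X{\EE X}-\frac Y{\EE Y}\Big|=1-\EE\min\Big\{\frac X{\EE X},\frac Y{\EE Y}\Big\}\ .
\]
Let $\tU$ and $\tW$ be binomial variables with parameters $(a,\alpha)$ and $(b,\beta)$, conditioned to be positive. Let $N_\lambda$ and $N'_\mu$ be Poisson variables with parameters $\lambda$ and $\mu$, also conditioned to be positive. All four are independent. Set
\begin{equation}\label{eq:deltas}
\delta_{a,b}:=\sup_{0<\alpha,\beta\le1}D(\tU,\tW)\ ,\qquad
\delta_\wedge:=\sup_{\lambda>0}D(N_\lambda,1)\ ,\qquad
\delta_*:=\sup_{\lambda,\mu>0}D(N_\lambda,N'_\mu)\ .
\end{equation}
We check in the appendix that $\delta_{a,1}\le\delta_\wedge$ and $\delta_{a,b}\le\delta_*$ for all $a$ and $b$.

\begin{theorem}\label{thm:equal}
Assume (H1)--(H3). For every $k$-out-of-$s$ doctrine, committee size and weight,
\[
L^*\ge(1-\delta_{a,b})\,\Lu\ .
\]
In particular $L^*\ge(1-\delta_*)\Lu$, and $L^*\ge(1-\delta_\wedge)\Lu$ for conjunctions.
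\end{theorem}

We shall compare the committee with a witness who has the same silence probabilities $\alpha,\beta\in(0,1]$ on every premiss. Take $\pi_1$ and $\pi_0$ uniform, and put
\[
\ell_1(\alpha):=(1-w)\big(1-(1-\alpha)^a\big)\ ,\qquad\ell_0(\beta):=w\big(1-(1-\beta)^b\big)\ .
\]
These are the losses incurred by reading every silence as ``false'' and as ``true'', respectively.

Under $\MM_1$, the variables $U$ and $W-1$ are independent binomials with parameters $(a,\alpha)$ and $(b-1,\beta)$. Under $\MM_0$, the variables $U-1$ and $W$ are independent binomials with parameters $(a-1,\alpha)$ and $(b,\beta)$. The identity $\binom{b-1}{j-1}=\frac jb\binom bj$ and its analogue for $a$ give, for $i,j\ge1$,
\begin{equation}\label{eq:sizebias}
\begin{split}
(1-w)\,\MM_1\{U=i,W=j\}&=\ell_1(\alpha)\,\frac j{\EE\tW}\,\PP\{\tU=i,\tW=j\}\ ,\\
w\,\MM_0\{U=i,W=j\}&=\ell_0(\beta)\,\frac i{\EE\tU}\,\PP\{\tU=i,\tW=j\}\ .
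\end{split}
\end{equation}

\begin{lemma}\label{lem:coin}
Suppose that $1-A(c)=(1-\gamma)\alpha$ and $B(c)=\gamma\beta$ for some $\alpha,\beta\in(0,1]$ and $\gamma\in[0,1]$. Then the rule with uniform quota $c$ has loss at most $\max\{\ell_1(\alpha),\ell_0(\beta)\}$.
\end{lemma}
\begin{proof}
Accept each premiss that the witness affirms. On each silence, toss a coin with probability $\gamma$ of heads, and accept the premiss on heads. In every state, the set of accepted premisses has the same law as under the quota rule.

Consider the states of sizes $k$ and $k-1$. No error is made when $U=0$ or $W=0$. When $U=i\ge1$ and $W=j\ge1$, the decision is $C$ if at least $i$ of the $i+j-1$ tosses are heads. The probability $\varphi(i,j)$ of this event is that of obtaining $i$ heads before $j$ tails. It is therefore non-increasing in $i$ and non-decreasing in $j$.

Write $\Phi=\varphi(\tU,\tW)$. Chebyshev's inequality for monotone functions, applied to one variable with the other fixed, gives
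\[
\frac{\EE[\Phi\,\tU]}{\EE\tU}\le\EE\Phi\le\frac{\EE[\Phi\,\tW]}{\EE\tW}\ .
\]
By Proposition \ref{pr:worst}, symmetry and (\ref{eq:sizebias}), the loss is
\[
\ell_1(\alpha)\Big(1-\frac{\EE[\Phi\,\tW]}{\EE\tW}\Big)+\ell_0(\beta)\,\frac{\EE[\Phi\,\tU]}{\EE\tU}\le\ell_1(\alpha)(1-\EE\Phi)+\ell_0(\beta)\,\EE\Phi\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equal}]
By (\ref{eq:trivial}) there are $\alpha,\beta\in(0,1]$ with $\ell_1(\alpha)=\ell_0(\beta)=\Lu$. By (\ref{eq:mlr}) there is a quota $c$ such that
\[
t:=\sum_v\min\Big\{\frac{p(v)}\alpha,\frac{q(v)}\beta\Big\}=\frac{1-A(c)}\alpha+\frac{B(c)}\beta\ ,
\]
and $t>0$. Suppose that $t<1$. Then Lemma \ref{lem:coin} applies with silence probabilities $t\alpha$ and $t\beta$ and with $\gamma=B(c)/(t\beta)$. It shows that the quota $c$ has loss at most $\max\{\ell_1(t\alpha),\ell_0(t\beta)\}<\Lu$, which is impossible.

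Hence $t\ge1$, and Lemma \ref{lem:witness} applies. Under both $\MM_1$ and $\MM_0$, all testimonies with the same $(U,W)$ are equally likely. Thus (\ref{eq:bayes}) and (\ref{eq:sizebias}) give
\[
L^*\ge\Lu\cdot\EE\min\Big\{\frac{\tW}{\EE\tW},\frac{\tU}{\EE\tU}\Big\}=\Lu\big(1-D(\tU,\tW)\big)\ .\qedhere
\]
\end{proof}

Committees of any fixed size can imitate the witness, and this makes the constants sharp.

\begin{theorem}\label{thm:equalsharp}
Fix $n\ge2$. The infimum of $L_w(r)/\Lu$ over weights, competences and admissible rules $r$ equals
\begin{enumerate}[a)]
\item $1-\delta_{s,1}$, for the conjunction of a fixed number $s$ of premisses, under (H1)--(H3);
\item $1-\delta_\wedge$, over all conjunctions, under (H1)--(H4);
\item $1-\delta_*$, over all $k$-out-of-$s$ doctrines, under (H1)--(H4).
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are Theorem \ref{thm:equal}. For the upper bounds, fix a count $c$ and put $\alpha=p(c)$ and $\beta=q(c)$. Choose $w$ so that $\ell_1(\alpha)=\ell_0(\beta)$, and call the common value $\ell$. Then
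\begin{equation}\label{eq:ell}
\frac1\ell=\frac1{1-(1-\alpha)^a}+\frac1{1-(1-\beta)^b}\ .
\end{equation}
Read $V_j>c$ as the statement ``true'', $V_j<c$ as ``false'' and $V_j=c$ as silence, and define $U$ and $W$ accordingly. Correcting the wrong statements would produce exactly the testimony of the witness. In a state of size $k$ or $k-1$, the probability that some statement is wrong is at most
\[
\varepsilon:=a\big(1-A(c)\big)+b\,B(c+1)\ .
\]

A uniform quota larger than $c$ decides $\neg C$ whenever $U\ge1$. A uniform quota at most $c$ decides $C$ whenever $W\ge1$. Hence $\Lu\ge\ell-\varepsilon$.

Now let $r$ decide $C$ if and only if
\[
U/\EE\tU<W/\EE\tW\ .
\]
This rule is admissible, because $U$ is non-increasing and $W$ is non-decreasing in $V$. By Proposition \ref{pr:worst} and (\ref{eq:sizebias}),
\[
L_w(r)\le\ell\big(1-D(\tU,\tW)\big)+\varepsilon\ .
\]
We choose the parameters as follows.
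\begin{description}
\item[Case a:] Here $b=1$, so $\tW=1$. Given $0<\alpha<1$, take $c=0$ and $\theta^+=1-\alpha^{1/n}$, and let $\theta^-\to1$. Then $\beta\to1$ and $\varepsilon=1-\beta\to0$.
\item[Case b:] Given $\lambda>0$, take $c=0$ and $(1-\theta)^n=\lambda/s$, and let $s\to\infty$. Again $\tW=1$, $\beta\to1$ and $\varepsilon\to0$. The variable $\tU$ tends to $N_\lambda$.
\item[Case c:] Given $\lambda,\mu>0$, take $c=1$ and let $\theta\to1$, so that $\alpha,\beta\to0$. Choose the doctrine with $a=\lceil\lambda/\alpha\rceil$ and $b=\lceil\mu/\beta\rceil$. Since $p(0)=o(p(1))$ and $B(2)=o(q(1))$, we have $\varepsilon\to0$. The variables $\tU$ and $\tW$ tend to $N_\lambda$ and $N'_\mu$.
\end{description}
In each case $\ell$ stays away from $0$, by (\ref{eq:ell}). The Poisson limits hold in law and with bounded second moments, so $D(\tU,\tW)$ converges as well. Optimising over $\alpha$, $\lambda$ or $(\lambda,\mu)$ finishes the proof.
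\end{proof}

In case a) the voters may be sceptical, in the sense that $\theta^+<\frac12$, which (H2) permits. Cases b) and c) need only the hypotheses of \cite{AFM} on the voters, and three judges are enough.

\subsection{Arbitrary premisses and $k$-out-of-$s$ doctrines}

The price remains bounded when neither $k=s$ nor (H3) is assumed.

\begin{theorem}\label{thm:general}
Assume (H1)--(H2). For every $k$-out-of-$s$ doctrine, committee size and weight, $L^*\ge\frac16\Lq$.
\end{theorem}

The case $k=s$ is covered by Theorem \ref{thm:conj}. So is the case $k=1$, after negating the premisses and the conclusion. We therefore assume $2\le k\le s-1$. Let $\Delta_d=\{x\in[0,1]^s:\sum_jx_j=d\}$. For $y,x\in[0,1]^s$, define
\[
R(y,x):=\sum_j\sum_v\min\big\{(1-w)y_jp_j(v),\ wx_jq_j(v)\big\}\ .
\]
The next two lemmas compare both $\Lq$ and $L^*$ with this quantity.

\begin{lemma}\label{lem:median}
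There is $(y^*,x^*)\in\Delta_a\times\Delta_b$ with $\Lq\le2R(y^*,x^*)$.
\end{lemma}
\begin{proof}
Consider the zero-sum game in which one player chooses the quotas, the other chooses sets $I,J\subseteq[s]$ of sizes $a$ and $b$, and the first player pays
\[
(1-w)\sum_{j\in I}\big(1-A_j(c_j)\big)+w\sum_{j\in J}B_j(c_j)\ .
\]
A quota rule is right as soon as it accepts $a$ true premisses or rejects $b$ false ones. By the union bound, its loss is at most its largest payment.

Take optimal mixed strategies, and let $y_j^*=\PP\{j\in I\}$ and $x_j^*=\PP\{j\in J\}$. By (\ref{eq:mlr}) and the minimax theorem, the value of the game is $R(y^*,x^*)$. Replace each random quota by one of its medians. The functions $1-A_j$ and $B_j$ are non-negative and monotone, so their values at a median are at most twice their means. The resulting quotas pay at most $2R(y^*,x^*)$ against every pair $(I,J)$.
\end{proof}

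\begin{lemma}\label{lem:layers}
For every $(y^*,x^*)\in\Delta_a\times\Delta_b$ with $R(y^*,x^*)>0$,
\[
\frac1{L^*}\le\frac2{R(y^*,x^*)}+\frac1{1-w}+\frac1w\ .
\]
\end{lemma}
\begin{proof}
By continuity we may assume that all coordinates of $y^*$ and $x^*$ are positive.

\emph{The priors.} Let $t=b/(s-1)\le1$ and $x_j=(1-t)x_j^*/2+t(1-y_j^*/2)$. Since $a+b=s+1$, we have
\[
0<x_j^*/2\le x_j\le1-y_j^*/2<1\ ,\qquad\sum_j(1-x_j)=k-1\ .
\]
Given positive weights $\lambda_j$, call \emph{weighted law of size $d$} the law on the sets $S$ of size $d$ that is proportional to $\prod_{j\in S}\lambda_j$. We use two known facts.
\begin{itemize}
\item Any numbers in $(0,1)$ with integer sum $d$ are the inclusion probabilities $\PP\{j\in S\}$ of a weighted law of size $d$ (see \cite{CDL}).
\item For fixed weights, the inclusion probabilities are non-decreasing in $d$ (see the appendix).
\end{itemize}
Choose weights such that the weighted law $\pi_0$ of size $k-1$ has $\pi_0\{j\notin S\}=x_j$. Let $\pi_1$ be the law of size $k$ with the same weights, and put $y_j=\pi_1\{j\in S\}$. Then $y_j\ge1-x_j\ge y_j^*/2$, so
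\begin{equation}\label{eq:half}
R:=R(y,x)\ge\tfrac12R(y^*,x^*)\ .
\end{equation}

The set $S\setminus\{j\}$ has the same law under $\pi_1$ given $j\in S$ as under $\pi_0$ given $j\notin S$. It is the weighted law of size $k-1$ on $[s]\setminus\{j\}$. Thus
\begin{equation}\label{eq:link}
\pi_1(S)/y_j=\pi_0(S\setminus\{j\})/x_j\qquad(|S|=k,\ j\in S)\ .
\end{equation}
The opposite conditionings give the weighted laws of sizes $k$ and $k-2$ on $[s]\setminus\{j\}$. By the second fact, for $i\ne j$,
\begin{equation}\label{eq:negcor}
\pi_1\{i\in S\mid j\in S\}\le y_i\ ,\qquad\pi_1\{i\notin S\mid j\in S\}=\pi_0\{i\notin S\mid j\notin S\}\le x_i\ .
\end{equation}

\emph{The witness.} Let $\rho_j>0$ be the $j$-th term of $R(y,x)$, so that $R=\sum_j\rho_j$. Put
\[
\alpha_j=\frac{\rho_j}{(1-w)y_j}\ ,\qquad\beta_j=\frac{\rho_j}{wx_j}\ .
\]
These numbers lie in $(0,1]$ and satisfy the hypothesis of Lemma \ref{lem:witness} with equality. By (\ref{eq:link}),
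\[
(1-w)\,\pi_1(S)\,\alpha_j=w\,\pi_0(S\setminus\{j\})\,\beta_j\qquad(|S|=k,\ j\in S)\ .
\]

Fix a testimony $\omega$ with $U,W\ge1$, and let $T$ be its set of silences. Take a state $S$ of size $k$ compatible with $\omega$, and $j\in S\cap T$. By the last identity, $S$ contributes as much to $(1-w)\MM_1(\omega)$ as $S\setminus\{j\}$ does to $w\MM_0(\omega)$. Such steps connect all the compatible states of sizes $k$ and $k-1$, so they all contribute equally. There are $\binom{|T|}{U}$ of the first kind and $\binom{|T|}{U-1}=\frac UW\binom{|T|}{U}$ of the second. Hence
\[
w\MM_0(\omega)=\frac UW\,(1-w)\MM_1(\omega)\ .
\]

Write $\EE_1$ for expectation over both the state, drawn from $\pi_1$, and the testimony. Then $U=|S\cap T|$, and $|T|=U+W-1\ge\max\{U,W\}$ whenever $U\ge1$. Lemma \ref{lem:witness} gives
\[
L^*\ge(1-w)\,\EE_1\min\Big\{1,\frac UW\Big\}\ge(1-w)\,\EE_1\sum_{j\in S\cap T}\frac1{|T|}=\sum_j\rho_j\,\EE_1\Big[\frac1{|T|}\ \Big|\ j\in S\cap T\Big]\ .
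\]
By (\ref{eq:negcor}),
\[
\EE_1\big[\,|T|\ \big|\ j\in S\cap T\big]\le1+\sum_{i\ne j}(y_i\alpha_i+x_i\beta_i)\le1+\frac R{1-w}+\frac Rw\ .
\]
Jensen's inequality now yields $1/L^*\le1/R+1/(1-w)+1/w$, and (\ref{eq:half}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By the two lemmas and (\ref{eq:trivial}), $1/L^*\le4/\Lq+1/\Lq+1/\Lq$.
\end{proof}

\section{Computations}\label{sec:comp}

\begin{proposition}\label{pr:values}
The constants in (\ref{eq:deltas}) satisfy
\[
\delta_{2,1}=3-2\sqrt2\ ,\qquad0.221<\delta_\wedge<0.222\ ,\qquad0.28<\delta_*<0.39\ .
\]
More precisely,
\[
\delta_\wedge=\max_{\lambda>0}\Big(\frac{\lambda+\lambda^2/2}{e^\lambda-1}-(1+\lambda)e^{-\lambda}\Big)\ .
\]
\end{proposition}
\begin{proof}
Note that $D(X,1)=\EE(1-X/\EE X)^+$. For $a=2$ we have $\PP\{\tU=1\}=2(1-\alpha)/(2-\alpha)$ and $\EE\tU=2/(2-\alpha)$. Hence $D(\tU,1)=\alpha(1-\alpha)/(2-\alpha)$. Its maximum is $3-2\sqrt2$, at $\alpha=2-\sqrt2$.

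Let $Z$ be an unconditioned Poisson variable with parameter $\lambda$. Since $i\,\PP\{N_\lambda=i\}/\EE N_\lambda=\PP\{Z=i-1\}$, we have $D(N_\lambda,1)=\max_{i\ge1}f_i(\lambda)$, where
\[
f_i(\lambda):=\PP\{N_\lambda\le i\}-\PP\{Z\le i-1\}=\PP\{Z=i\}-\frac{\PP\{Z>i\}}{e^\lambda-1}\ .
\]
For $i\ge4$, $f_i\le i^ie^{-i}/i!<0.196$. For $i\le3$, Table \ref{tab:values} gives three values of $f_i$. We check in the appendix that the maximum of $f_i$ exceeds the middle value by less than $0.00072$. Therefore $\delta_\wedge=\max f_2$, which is the stated formula, and it lies between $0.221$ and $0.222$.

\begin{table}[h]\centering\small
\begin{tabular}{c|c|c|c|c}
$i$ & $\lambda_i$ & $f_i(\lambda_i-0.05)$ & $f_i(\lambda_i)$ & $f_i(\lambda_i+0.05)$\\ \hline
$1$ & $1.15$ & $0.21599$ & $0.21622$ & $0.21602$\\
$2$ & $2.15$ & $0.22112$ & $0.22125$ & $0.22113$\\
$3$ & $3.10$ & $0.20586$ & $0.20598$ & $0.20593$
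\end{tabular}
\caption{Values of $f_i$ near its maximum, to five decimal places.}\label{tab:values}
\end{table}

If $F$ is the distribution function of $N_2$, then $D(N_2,N_2')=\sum_{i\ge1}F(i)(1-F(i))/\EE N_2$. The first five terms already give $0.663/2.314>0.28$.

Finally, the variance of $N_\lambda/\EE N_\lambda$ is $\PP\{Z\ge2\}/\lambda$. At its maximum it equals $\lambda e^{-\lambda}$, where $\lambda$ is the positive root of $e^\lambda=1+\lambda+\lambda^2$. This root exceeds $1.79$, so the variance is always less than $0.3$. By the Cauchy--Schwarz inequality, $\delta_*\le\frac12\sqrt{0.6}<0.39$.
\end{proof}

\begin{example}\label{ex:three}
In the model of \cite{AFM}, take $n=3$, $\theta=0.85$ and $w=0.9$. By (\ref{eq:score}), the best quota rule is simple majority on both premisses, with loss $0.06313$. The optimal rule (\ref{eq:AFM}) decides $C$ when $V_1+V_2\ge5$, and has loss $0.05692$. The gain is $9.8\%$. By Theorem \ref{thm:equal}, no choice of $n$, $\theta$ and $w$ can raise it to $17.2\%$.
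\qed
\end{example}

\section{Conclusions and discussion}\label{sec:concl}

Under (H1)--(H2), a committee can decide a conjunction premiss by premiss and keep its loss within a factor $e/(e-1)$ of the optimum. If the premisses are equally difficult, a common quota keeps it within $1/(1-\delta_\wedge)<9/7$. Neither $e/(e-1)$ nor $1/(1-\delta_\wedge)$ can be lowered. Choosing the quotas well may gain an unbounded factor over simple majority, while everything beyond that gains at most a constant.

We close with some comments on the scope of the results.
\begin{itemize}
\item \emph{Unequal or dependent voters.} The lower bounds use (H2) only to reduce the profile to $V$ and to obtain (\ref{eq:mlr}). Assume just (H1), with all profiles having positive probability. List the $2^n$ possible vectors of votes on $P_j$ by increasing likelihood ratio in favour of $P_j$, and let $V_j$ be the position of the observed vector. Then (\ref{eq:mlr}) holds. Theorems \ref{thm:conj} and \ref{thm:general} remain valid with quotas replaced by thresholds on this ratio, and so does Theorem \ref{thm:equal} if all premisses have the same pair of laws. For independent voters, these thresholds are weighted votes of the kind studied by Nitzan and Paroush \cite{NP}.

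\item \emph{Two premisses and a single competence.} In this special case we have not found the sharp constant. Example \ref{ex:three} places the largest gain between $9.8\%$ and $17.2\%$.

\item \emph{Lotteries and casting votes.} Our sharpness results compare with deterministic, anonymous quotas. If a borderline premiss may be settled by lot or by a chair, the lower bounds still hold but need not be sharp.

\item \emph{Other doctrines.} We do not know the best constant in Theorem \ref{thm:general}, and we have only bracketed the numerical value of $\delta_*$. Nothing is claimed for other doctrines, or without (H1).
\end{itemize}

\section*{Appendix}

$\bullet$ \emph{Proof that $\delta_{a,1}\le\delta_\wedge$ and $\delta_{a,b}\le\delta_*$:}

It is enough to find $\lambda$ such that $\EE\psi(\tU/\EE\tU)\le\EE\psi(N_\lambda/\EE N_\lambda)$ for every convex $\psi$ of at most linear growth. Indeed, $|x-y|$ is convex in each variable, so $\tU$ and $\tW$ can then be replaced one at a time. When $b=1$ we have $\tW=1$, and we replace only $\tU$.

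If $\tU$ is constant, any $\lambda$ works, by Jensen's inequality. Otherwise $\alpha<1$ and $\EE\tU>1$, and we choose $\lambda$ with $\EE N_\lambda=\lambda/(1-e^{-\lambda})=\EE\tU$. We follow the argument of \cite{Wh}. The ratio $\PP\{\tU=i\}/\PP\{N_\lambda=i\}$ is proportional to $z^i/(a-i)!$ for $1\le i\le a$, for some $z>0$, and it vanishes for $i>a$. It is thus log-concave, and it exceeds $1$ exactly on an integer interval $[i_0,i_1]$.

Given a convex $\psi$, let $l$ be the affine function that agrees with it at $i_0-\frac12$ and $i_1+\frac12$. Then
\[
\big(\psi(i)-l(i)\big)\big(\PP\{\tU=i\}-\PP\{N_\lambda=i\}\big)\le0\qquad\text{for all }i\ge1\ .
\]
Summing over $i$ and using the equality of the means gives $\EE\psi(\tU)\le\EE\psi(N_\lambda)$. Rescaling by the common mean proves the claim.

\medskip\noindent
$\bullet$ \emph{Proof that inclusion probabilities are non-decreasing in the size (Lemma \ref{lem:layers}):}

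Let $e_d$ be the elementary symmetric polynomial of degree $d$ in the weights other than $\lambda_j$. Under the weighted law of size $d$, the odds in favour of $j\in S$ are $\lambda_je_{d-1}/e_d$. They are non-decreasing in $d$ by Newton's inequalities $e_d^2\ge e_{d-1}e_{d+1}$. The empty and the full set give the extreme probabilities $0$ and $1$.

\medskip\noindent
$\bullet$ \emph{Bound on the maximum of $f_i$ for $i\le3$ (Proposition \ref{pr:values}):}

For a constant $d$, expansion in powers of $\lambda$ gives
\[
(e^{2\lambda}-e^\lambda)\big(f_i(\lambda)-d\big)=\sum_{j\ge1}(2^j-1)(\gamma_j-d)\frac{\lambda^j}{j!}\ ,\qquad\gamma_j:=\frac{\big(\binom ji-1\big)^+}{2^j-1}\ .
\]
By inspection, $\gamma_j$ is non-decreasing up to $j=2i$. After that it decreases, because at each step the numerator at most doubles and the denominator more than doubles. So the coefficients change sign at most twice. By Descartes' rule of signs for power series, $f_i-d$ has at most two positive zeros. Taking $d$ slightly below the middle value in Table \ref{tab:values}, we see that the maximum of $f_i$ is attained in $[\lambda_i-0.05,\lambda_i+0.05]$.

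For $\lambda\ge1$, every Poisson probability $z_j=\PP\{Z=j\}$ is at most $1/e$, and $z_j'=z_{j-1}-z_j$, with $z_j=0$ for $j<0$. Write $f_i=z_i-\tau\chi$, where $\tau=\PP\{Z>i\}$ and $\chi=1/(e^\lambda-1)$. Then $z_i''\ge-2/e$, $\tau''\le1/e$ and $\tau'\chi'\le0$. Also $\tau\le1-e^{-\lambda}$, so $\tau\chi''\le(e^\lambda+1)/(e^\lambda-1)^2$. Hence
\[
f_i''\ge-\frac2e-\frac1{e(e-1)}-\frac{e+1}{(e-1)^2}>-2.3\ .
\]
On an interval of length $0.05$, $f_i$ therefore exceeds the larger of its two end values by at most $2.3\cdot0.05^2/8<0.00072$.

\end{document}
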